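# The exact cost of solving nonlinear equations that are monotone only on the constraint set

Claude

*Autonomous unpublished manuscript*

## Abstract

Halilu et al. state that a modified Dai–Yuan projection method solves $F(x)=0$, $x\in C$, when a solution exists and $F$ is monotone and Lipschitz continuous on the convex set $C$. We show that this fails without a hypothesis outside $C$, and we determine what any method can achieve instead. Fix a closed convex semialgebraic set $C$ with nonempty interior and a ball, centred in $C$, that contains a solution. Let $m$ be the largest dimension of a proper face of their intersection. As $\epsilon\to0$, the optimal worst-case number of exact evaluations needed to reach residual $\epsilon$ is $\Theta(\epsilon^{-(m-1)/2})$ if $m\ge2$, and $\Theta(\log(1/\epsilon))$ if $m\le1$. The lower bounds allow randomization and infeasible evaluations. On the nonnegative orthant, the cost is exponential in the number of variables at a small fixed relative accuracy. We also characterize the sets with interior on which a Fejér monotone method can always succeed, and prove NP-hardness for quadratic mappings on a cube.

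*Keywords:* Monotone equations, Convex constraints, Projection methods, Lower complexity bounds, Faces of convex sets

## 1. Introduction

We study the constrained system

$$F(\bar x)=0,\qquad \bar x\in C,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $C$ is closed and convex with nonempty interior. We assume that (1) has a solution and that

$$(F(x)-F(y))^T(x-y)\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\qquad \forall x,y\in C.\tag{2}$$

These inequalities are equation (2) and Assumption 2 of Halilu et al. [1]. Neither is required outside $C$. This situation occurs naturally: the saddle mapping of the Lagrangian of a convex program is in general monotone only for nonnegative multipliers [2].

Large systems of the form (1) are often solved by the projection technique of Solodov and Svaiter [3]. Given a direction $d_k$, a step-size $\vartheta_k>0$ and $\phi\in(0,2)$, one sets

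$$\psi_k=x_k+\vartheta_kd_k,\qquad x_{k+1}=P_C\Big[x_k-\phi\,\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|^2}F(\psi_k)\Big].\tag{3}$$

Liu and Feng [4] combined this technique with a Dai–Yuan-type direction. Hamiss et al. [5] recently analyzed spectral directions for mappings that are monotone on $\mathbb R^n$. The modified Dai–Yuan method (MDYA) of [1] is stated to converge under (2), but the proof applies (2) at $\psi_k$, which may be infeasible. When (2) holds on all of $\mathbb R^n$, estimates (31), (40) and (44) of [1] give residual $\epsilon$ after $O(\epsilon^{-4})$ evaluations, independently of $n$. We ask how much of this can be retained under (2) itself.

Condition (2) does suffice for the variational inequality

$$x\in C,\qquad F(x)^T(z-x)\ge0\quad\forall z\in C.\tag{4}$$

Korpelevich [6] solved (4) by the extragradient method, and Dang and Lan [7] gave rates for it. Lüthi [8] and Magnanti and Perakis [9] used cutting planes. For paramonotone mappings, $F$ is constant on the solution set of (4) [10, Section 2.3], so these methods also solve (1). In general, however, (4) has solutions that are not zeros of $F$. The lower bounds of Nemirovsky [11], and the higher-order ones of Zhang et al. [12], are fixed powers of $1/\epsilon$ in high dimension. We know of no earlier determination of the complexity of (1) under (2).

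To state our results, fix $x_0\in C$ and $R>0$. Let $\mathbb B$ denote the closed unit ball of the space in question, and put

$$D=C\cap(x_0+R\mathbb B).$$

Let $m(D)$ be the largest dimension of a convex subset of the boundary of $D$, that is, of a proper face. Call $F$ *admissible* if it satisfies (2) and has a zero in $D$. An *$\epsilon$-solution* is a point $x\in C$ with $\|F(x)\|\le\epsilon$.

A method knows $C,x_0,R,L,\epsilon$ and obtains exact values of $F$ at adaptively chosen points of $\mathbb R^n$. Only evaluations are counted. Let $N(\epsilon)$ be the least number with which a deterministic method finds an $\epsilon$-solution for every admissible $F$.

Our objectives are the following:

- To prove that, if $C$ is semialgebraic or $m(D)=n-1$, then for fixed $C,x_0,R,L$ and $\epsilon\to0$,
$$N(\epsilon)=\begin{cases}\Theta\big(\epsilon^{-(m(D)-1)/2}\big),& m(D)\ge2,\\ \Theta\big(\log(1/\epsilon)\big),& m(D)\le1.\end{cases}\tag{5}$$
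- To show that on $\mathbb R^n_+$ no method, even a randomized one, has a bound independent of $n$.
- To show that the cost becomes logarithmic if (2) holds within a known positive distance of $C$.
- To show that convergence and Fejér monotonicity can be guaranteed together exactly when the boundary of $C$ contains no segment.
- To prove that (1) is NP-hard for quadratic mappings that are monotone on a cube.

Several classical ideas are used. The exponent in (5) is that of polytope approximation, due to Dudley [13] and to Bronshtein and Ivanov [14], and we use their net on a surrounding sphere. Coarse-to-fine approximation of convex bodies appears in Arya et al. [15], and rounding by shallow cuts in [16]. Hiding a local perturbation is a standard lower-bound technique [17]. Here the perturbation has to preserve monotonicity on $C$.

Section 2 gives the motivation and an algorithm. Section 3 analyzes the algorithm and proves the matching lower bounds. Section 4 treats the last three objectives, and Section 5 concludes.

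## 2. Motivation and algorithm

We first show what goes wrong with MDYA.

**Example 1.** Let $C=[0,2]^2$ and

$$F(u,\lambda)=\big(\lambda(2u-1),\ 2+u-u^2\big).$$

The symmetric part of the Jacobian is $\operatorname{diag}(2\lambda,0)$, so (2) holds. The only solution of (1) is $(2,0)$.

Suppose that $x_k=(u,0)$ with $0\le u\le\frac12$, and that $d_k$ is a negative multiple of $(0,1)$. Then $\psi_k=(u,-t)$ with $t>0$, and

$$F(\psi_k)=\big(t(1-2u),\ 2+u-u^2\big).$$

Hence (3) gives $x_{k+1}=(u',0)$ with $0\le u'\le u$. Moreover, $d_k^T(F(\psi_k)-F(x_k))=0$ and $F(x_{k+1})^Td_k<0$. Formulas (12)–(15) of [1], with their parameter $r>1$, therefore give $d_{k+1}=-(1+1/r)F(x_{k+1})$, which is again a negative multiple of $(0,1)$.

Since $d_0=-F(x_0)$, every run started in $[0,\frac12]\times\{0\}$ has $\|F(x_k)\|\ge2$ for all $k$, whatever the step-sizes. Thus Theorem 1 of [1] needs a hypothesis outside $C$.

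In this example every point of $[0,2]\times\{0\}$ solves (4), and the zero of $F$ is an endpoint of that segment. The next lemma shows that this picture is general and stable under errors.

Until Section 3.1 we normalize the problem. Replacing $F(x)$ by $F(x_0+2Rx)/(2LR)$ and rescaling $C$ and $\epsilon$, we may assume that $D\subset\frac12\mathbb B$ and $L=1$. Fix a zero $\bar x\in D$ and a ball $z_0+\rho\mathbb B\subset D$. The diameter of $D$ is at most $1$, so $\|F\|\le1$ on $D$. Define

$$\operatorname{gap}(x)=\max_{z\in D}F(x)^T(x-z),\qquad X(\tau)=\{x\in D:\operatorname{gap}(x)\le\tau\},\qquad Y(\tau)=X(\tau)+\tau\mathbb B.$$

These sets increase with $\tau$, and $\bar x+\tau\mathbb B\subset Y(\tau)$.

**Lemma 1.** *Let $0<\tau\le1$ and $x^1,\dots,x^k\in X(\tau)$. If a convex combination $\sum_i\alpha_ix^i$ is within distance $\eta$ of $\bar x$, then*

$$\rho\sum_i\alpha_i\|F(x^i)\|\le\eta+2\sqrt\tau .$$

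*Proof.* Put $t=\sqrt\tau$ and $w=(1-t)\bar x+tz_0\in D$. Then $\|F(w)\|\le\|w-\bar x\|\le t$. The definition of the gap gives

$$F(x^i)^T(x^i-\bar x)\le\tau,\qquad F(x^i)^T(x^i-z_0)\le\tau-\rho\|F(x^i)\|.$$

Combining these with monotonicity, we get

$$F(w)^T(x^i-w)\le F(x^i)^T(x^i-w)\le\tau-t\rho\|F(x^i)\|.$$

The weighted average of the left side is at least $-t(\eta+t)$. Rearranging and dividing by $t$ proves the claim. □

It is therefore enough to find points of small gap whose convex hull comes close to $\bar x$. We search for them with the following procedure, which uses at most two evaluations, both in $D$.

**Test of a point $a\in\mathbb R^n$ with tolerance $\tau\in(0,1]$.** Put $x=P_D(a)$.

1. If $\|a-x\|>\tau^2/12$, *reject* $a$ with $g=a-x$.
2. Otherwise evaluate $F(x)$. If $\operatorname{gap}(x)\le\tau$, *accept* $a$ and *record* $x$.
3. Otherwise let $z$ attain the maximum in $\operatorname{gap}(x)$, put $w=x+\frac\tau2(z-x)$, and *reject* $a$ with $g=F(w)$.

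A rejection produces the *cut* $\{b:g^T(b-a)\le0\}$.

For a unit vector $c$ and $t>0$, define the cap

$$\operatorname{cap}(c,t)=\Big\{z\in D:\ c^Tz\le\min_{z'\in D}c^Tz'+t\Big\}.$$

We call $D$ *$m$-flat* if there is $q\ge1$ such that, for all $c$ and all $\sigma\in(0,\frac12]$, the set $\operatorname{cap}(c,\sigma^q)$ lies within distance $\sigma$ of an $m$-dimensional affine subspace.

**Algorithm 1**

**Data:** $\epsilon\in(0,\frac12]$, and $m\ge2$ and $q$ for which $D$ is $m$-flat.

**Initialization:** Put $\theta=\rho\epsilon/4$ and $\kappa=1/(2m^{3/2})$. Let $J$ and $T$ be the least integers with $m16^{-J}\le\theta$ and $(1-1/e)^T<(\kappa/384)^m$. Put

$$\tau_J=\theta^2,\qquad \tau_{j-1}=\tau_j^2/12\quad(j=J,\dots,0),\qquad t=(\tau_{-1}/2)^q.$$

**Step 1:** Starting with the body $\mathbb B\subset\mathbb R^n$, test its centroid with tolerance $\epsilon t$ and intersect the body with the cut. Repeat until a point $x$ is recorded. If $\|F(x)\|\le\epsilon$, return $x$. Otherwise choose an $m$-dimensional affine subspace $A$ such that $\operatorname{cap}(F(x)/\|F(x)\|,t)$ lies within distance $\tau_{-1}/2$ of $A$. Put $P=A\cap\mathbb B$.

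**Step 2:** Choose an affine bijection $\Phi:\mathbb R^m\to A$ with $\Phi(\frac1m\mathbb B)\subset P\subset\Phi(\mathbb B)$. Test the $2m$ points $\Phi(\pm e_i/(2m))$ with tolerance $\tau_0$. If one is rejected, intersect $P$ with its cut and repeat Step 2. Otherwise put $Q_0=\operatorname{conv}\{\pm e_i/(2m)\}$.

**Step 3:** Work in $\mathbb R^m$, where testing $a$ means testing $\Phi(a)$ and cuts are pulled back by $\Phi$. For $j=1,\dots,J$, put $\eta=16^{1-j}$ and choose a smallest $(\sqrt\eta/4)$-net of the sphere $\|y\|=2$. For each $y$ in the net, start with the body

$$\Omega_y=(Q_{j-1}+\eta\mathbb B)\cap\mathbb B\cap(y+r_y\mathbb B),\qquad r_y=\operatorname{dist}(y,Q_{j-1})+\eta,$$

and do the following $T$ times:

- Test the centroid $a$ of the current body with tolerance $\tau_j$.
- If $a$ is rejected, intersect the body with the cut. If it is accepted, intersect the body with $\{b:(y-a)^T(b-a)\ge0\}$.

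After all $y$ have been treated, let $Q_j$ be the convex hull of $Q_{j-1}$ and the accepted points.

**Step 4:** Return the recorded point with the smallest residual.

## 3. Complexity results

We use two classical facts about a convex body in $\mathbb R^k$. By Grünbaum's theorem [18], each side of a hyperplane through its centroid contains at least the fraction $1/e$ of its volume. By John's theorem [19], some affine image of it lies between $\frac1k\mathbb B$ and $\mathbb B$, which provides $\Phi$ in Step 2. Constants in $O(\cdot)$ may depend on $n$ and $D$, but not on $F$ or $\epsilon$.

**Lemma 2.** *Let $a$ be tested with tolerance $\tau$. If it is accepted, then the recorded point lies in $X(\tau)$ and within distance $\tau$ of $a$, so $a\in Y(\tau)$. If it is rejected, then*

$$g^T(b-a)<0\qquad\forall b\in Y(\tau^2/12).$$

*Proof.* The first assertion is immediate. For the second, put $\sigma=\tau^2/12$ and take $x'\in X(\sigma)$ with $\|b-x'\|\le\sigma$.

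In case 1 of the test, $g^T(x'-x)\le0$ because $x=P_D(a)$. Hence $g^T(b-a)\le\sigma\|g\|-\|g\|^2<0$.

In case 3, we have $\|g\|\le1$ and $\|g-F(x)\|\le\tau/2$, so

$$g^T(x-w)=\tfrac\tau2\,g^T(x-z)>\tfrac\tau2\big(\tau-\tfrac\tau2\big)=3\sigma.$$

Monotonicity gives $g^T(x'-w)\le F(x')^T(x'-w)\le\sigma$. Therefore

$$g^T(b-a)=g^T(b-x')+g^T(x'-w)-g^T(x-w)+g^T(x-a)<\sigma+\sigma-3\sigma+\sigma=0.\qquad\square$$

**Lemma 3.** *The centroid search of Step 1, run with any tolerance $\tau\in(0,1]$, records a point of $X(\tau)$ after at most $3n\log(12/\tau^2)$ rejections.*

*Proof.* By Lemma 2 the body always contains $\bar x+(\tau^2/12)\mathbb B$. After $k$ rejections, Grünbaum's theorem gives $(\tau^2/12)^n\le(1-1/e)^k$. □

**Lemma 4.** *The set $D$ is always $(n-1)$-flat. If $C$ is semialgebraic, then $D$ is $m$-flat whenever $m(D)\le m\le n$.*

*Proof.* The first assertion holds with $q=1$, using the supporting hyperplane with normal $c$. For the second, put

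$$\omega(t)=\sup_{\|c\|=1}\ \inf_{\dim A=m}\ \max_{z\in\operatorname{cap}(c,t)}\operatorname{dist}(z,A).$$

Suppose that $t_j\downarrow0$ and $c_j\to c$. By compactness, $\operatorname{cap}(c_j,t_j)$ eventually lies in any given neighbourhood of the face on which $c^Tz$ is minimal. That face has dimension at most $m$. Since the unit sphere is compact, it follows that $\omega(t)\to0$ as $t\downarrow0$.

An affine subspace is described by a point and an orthogonal projection matrix of rank $m$. Hence $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha>0$ [20, Chapter 2]. Thus, for $q$ large enough, $\omega(\sigma^q)<\sigma$ for all $\sigma\in(0,\frac12]$. □

**Lemma 5.** *Steps 1 and 2 use $O(\epsilon^{-1/4}\log(1/\epsilon))$ evaluations. Unless Step 1 returns a point, $\bar a=P_A(\bar x)$ satisfies $\|\bar a-\bar x\|\le\tau_{-1}/2$ and belongs to the final set $P$.*

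*Proof.* We have $\tau_{-1}/12=(\theta^2/12)^{2^{J+1}}$ and $2^J=O(\epsilon^{-1/4})$. Hence

$$\log(1/\tau_{-1})=O\big(\epsilon^{-1/4}\log(1/\epsilon)\big).\tag{6}$$

Together with Lemma 3, this bounds the cost of Step 1.

Suppose that the point recorded there has $\|F(x)\|>\epsilon$, and put $c=F(x)/\|F(x)\|$. Monotonicity and $\operatorname{gap}(x)\le\epsilon t$ give

$$c^T\bar x\le c^Tx\le\min_{z\in D}c^Tz+t.$$

So $\bar x\in\operatorname{cap}(c,t)$, and $\|\bar a-\bar x\|\le\tau_{-1}/2$.

The ball in $A$ with centre $\bar a$ and radius $\tau_{-1}/2$ lies in $Y(\tau_{-1})\cap\mathbb B$. By Lemma 2 it stays in $P$ throughout Step 2. Each cut meets $A$ in a proper half-space, because $\bar a$ satisfies it strictly.

In the coordinates given by $\Phi$, the set $P$ lies in $\mathbb B$ and contains the ball of radius $1/(2m)$ about each tested point. A rejection removes half of that ball, and so at least the fraction $\frac12(2m)^{-m}$ of the volume of $P$. There are therefore $O(\log(1/\tau_{-1}))$ repetitions, and (6) applies. □

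In the next lemma, $\bar a$ is identified with $\Phi^{-1}(\bar a)\in\mathbb B$.

**Lemma 6.** *For $j=0,\dots,J$,*

$$\kappa\mathbb B\subset Q_j\subset\mathbb B,\qquad \operatorname{dist}(\bar a,Q_j)\le16^{-j}.$$

*Proof.* The inclusions hold because $Q_0$ has inradius $\kappa$ and all points tested in Step 3 lie in $\mathbb B$. The distance bound holds for $j=0$ because $0\in Q_0$.

Assume it for $j-1$, and write $Q=Q_{j-1}$, $\eta=16^{1-j}$ and $K=\operatorname{conv}(Q\cup\{\bar a\})$. Then $K\subset(Q+\eta\mathbb B)\cap\mathbb B$. The images under $\Phi$ of $\bar a$ and of the vertices of $Q$ lie in $Y(\tau_{j-1})$. By Lemma 2, every rejection at level $j$ gives a proper half-space that contains $K$.

We first show that, for each $y$ in the net, some accepted point $a_y$ satisfies

$$\|y-a_y\|\le\|y-\bar a\|+\eta/96.\tag{7}$$

The set $\Omega_y$ has positive volume, since it contains all points of $Q$ within distance $\eta$ of $P_Q(y)$. Put $z=(1-\eta)P_Q(y)$. Then $z\in\Omega_y$ and $z+\eta\kappa\mathbb B\subset Q$. With $s=\kappa/2$, we claim that

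$$\Omega'=(1-s)z+s\Omega_y\subset Q\cap\Omega_y.$$

The inclusion in $\Omega_y$ follows from convexity. For the inclusion in $Q$, take $b\in Q$ and $v\in\mathbb B$. Since $s/(1-s)\le\kappa$,

$$(1-s)z+s(b+\eta v)=(1-s)\Big(z+\frac{s\eta}{1-s}v\Big)+sb\in Q.$$

Let $p=P_K(y)$. Then $r_y-2\eta\le\|y-p\|\le r_y$, so $p\in\Omega_y$. With $\xi=1/192$, the set

$$\Omega''=(1-\xi)p+\xi\Omega'\subset K\cap\Omega_y$$

has $(\kappa/384)^m$ times the volume of $\Omega_y$. Each $b\in\Omega''$ satisfies

$$\|y-b\|\le\|y-p\|+2\xi\eta\le\|y-\bar a\|+\eta/96.$$

By Grünbaum's theorem and the choice of $T$, some $b\in\Omega''$ is removed. Rejections do not remove points of $K$, so $b$ is removed at an accepted point $a_y$. Then $(y-a_y)^T(b-a_y)<0$, which gives $\|y-a_y\|<\|y-b\|$. This proves (7).

Now let $c$ be any unit vector. Choose $\gamma\ge1$ with $\|\bar a+\gamma c\|=2$, and a net point $y$ within distance $\sqrt\eta/4$ of $\bar a+\gamma c$. Put $u=a_y-\bar a$. Both distances in (7) are at most $3$, so

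$$\|u\|^2-2(y-\bar a)^Tu=\|y-a_y\|^2-\|y-\bar a\|^2\le\eta/16.$$

Consequently,

$$2\gamma\,c^Tu\ \ge\ \|u\|^2-\frac{\sqrt\eta}{2}\|u\|-\frac\eta{16}\ \ge\ -\frac\eta8 .$$

Thus $\max_{a\in Q_j}c^Ta\ge c^T\bar a-\eta/16$ for every unit vector $c$. By separation, $\operatorname{dist}(\bar a,Q_j)\le\eta/16$. □

**Theorem 1.** *If $D$ is $m$-flat with $m\ge2$, then Algorithm 1 finds an $\epsilon$-solution for every admissible $F$ with $O(\epsilon^{-(m-1)/2})$ evaluations. If $D$ is $1$-flat, then $N(\epsilon)=O(\log(1/\epsilon))$. In both cases, evaluations in $D$ suffice.*

*Proof.* **Case (1): $m\ge2$.** The net at level $j$ has $O(16^{j(m-1)/2})$ points, and each costs at most $2T$ evaluations. Summing over $j\le J$ gives $O(\epsilon^{-(m-1)/2})$. This dominates the cost in Lemma 5.

Suppose that Step 4 is reached. Since $\Phi(\frac1m\mathbb B)\subset\mathbb B$, the map $\Phi$ is $m$-Lipschitz. By Lemmas 2, 5 and 6, some convex combination of recorded points of $X(\theta^2)$ is within distance

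$$\tau_{-1}/2+m16^{-J}+\tau_J\le2\theta$$

of $\bar x$. By Lemma 1, one of these points has residual at most $4\theta/\rho=\epsilon$.

**Case (2): $m=1$.** Put $\tau=\theta^2$ and $\sigma=\tau^2/12$, and perform Step 1 with $\sigma$ in place of $\tau_{-1}$. As in Lemma 5, after $O(\log(1/\epsilon))$ evaluations we have either an $\epsilon$-solution or a line $A$ with $\|\bar a-\bar x\|\le\sigma/2$.

Identify $A$ isometrically with $\mathbb R$ and bisect the interval $A\cap\mathbb B$, testing midpoints with tolerance $\tau$. After a rejection apply the cut, and after an acceptance keep the right half. Stop when the length is below $\sigma/2$. Some point of $[\bar a,\bar a+\sigma/2]$ has then been removed. A rejection cannot do this, so an accepted point lies to the right of $\bar a$.

A second bisection gives an accepted point to the left of $\bar a$. The segment between the two recorded points passes within distance $\sigma/2+\tau\le2\theta$ of $\bar x$, and Lemma 1 applies as before. □

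### 3.1. Lower bounds

We now return to general $x_0,L,R$. The next lemma takes a monotone mapping without zeros and inserts zeros by local changes.

Let $m\ge1$ and $0<\delta\le1/36$, and write $s_+=\max\{s,0\}$. For $u\in\mathbb R^m$, $\lambda\in\mathbb R$ and a unit vector $v\in\mathbb R^m$, define

$$h(u)=(\|u\|-1)_+^2,\qquad \ell_v(u)=\delta+v^Tu-1-\frac{h(u)}\delta,\qquad \chi(\lambda)=\int_0^\lambda\Big(1-\frac{|s|}\delta\Big)_+ds.$$

Let $V$ be a set of unit vectors, possibly empty, with mutual distances at least $6\sqrt\delta$. Put

$$\varphi(u)=\frac1{2\delta}\sum_{v\in V}\ell_v(u)_+^2,\qquad G_V(u,\lambda)=\Big(\nabla h(u)+\chi(\lambda)\nabla\varphi(u),\ \ \frac\delta2-\chi'(\lambda)\varphi(u)\Big).$$

**Lemma 7.** *The mapping $G_V$ is $22$-Lipschitz on $\mathbb R^{m+1}$ and monotone on $\{\lambda\ge0\}$. It vanishes at $(v,0)$ for each $v\in V$. If $\|u-v\|\ge3\sqrt\delta$ for all $v\in V$, then*

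$$G_V(u,\lambda)=G_\emptyset(u,\lambda)=(\nabla h(u),\delta/2).$$

*Proof.* Write $t=(\|u\|-1)_+$. Since $v^Tu-1\le t$,

$$\ell_v(u)\le\delta+t-t^2/\delta\le5\delta/4.$$

If $\ell_v(u)\ge0$, then $t<2\delta$ and $v^Tu\ge1-\delta$, so $\|u-v\|^2\le6\delta+4\delta^2<9\delta$. This proves the last assertion and shows that the terms of $\varphi$ have disjoint supports.

At $(v,0)$ we have $\nabla h=0$, $\chi=0$, $\chi'=1$ and $\varphi=\delta/2$. Hence $G_V(v,0)=0$.

The mapping $G_V$ is locally Lipschitz. By mollification, the remaining claims follow from bounds on its Jacobian that hold almost everywhere. We have $0\preceq\nabla^2h\preceq2I$. Each set $\{\ell_v=0\}$ is null, because $\ell_v$ is concave and takes a positive value.

Where all $\ell_v$ are negative, the Jacobian is $\operatorname{diag}(\nabla^2h,0)$. Where $\ell=\ell_v>0$, it is

$$\begin{pmatrix}\big(1-\chi\ell/\delta^2\big)\nabla^2h+(\chi/\delta)\nabla\ell\,\nabla\ell^T&\chi'\nabla\varphi\\[2pt]-\chi'\nabla\varphi^T&-\chi''\varphi\end{pmatrix}.$$

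On this set,

$$|\chi|\le\frac\delta2,\quad |\chi'|\le1,\quad |\chi''|\le\frac1\delta,\quad \frac{|\chi\ell|}{\delta^2}\le\frac58,\quad \|\nabla\ell\|\le5,\quad \|\nabla\varphi\|\le\frac{25}4,\quad 0\le\varphi\le\delta.$$

So the norm of the Jacobian is at most $\frac{13}4+\frac{25}2+\frac{25}4=22$.

For $\lambda>0$ we have $\chi\ge0$ and $\chi''\le0$, so both diagonal blocks are positive semidefinite. The off-diagonal blocks cancel in the symmetric part. This gives monotonicity on $\{\lambda>0\}$, and by continuity on its closure. □

We say that a randomized method *succeeds with $N$ evaluations* if, for every admissible $F$, it uses at most $N$ evaluations and returns an $\epsilon$-solution with probability at least $\frac12$.

**Theorem 2.** *Suppose that a randomized method succeeds with $N$ evaluations.*

*(1) If the boundary of $D$ contains an $m$-dimensional ball of radius $r_0$, where $m\ge2$, and $\epsilon\le Lr_0/1800$, then*

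$$N\ge\frac12\Big(\frac{Lr_0}{1800\,\epsilon}\Big)^{(m-1)/2}-1.$$

*(2) If $C=\mathbb R^n_+$, $n\ge3$, $x_0=0$ and $\epsilon\le LR/7200$, then*

$$N\ge\frac12\Big(\frac{LR}{7200\,\epsilon}\Big)^{(n-2)/2}-1.$$

*(3) If $D$ contains an $n$-dimensional ball of radius $\rho$, then $3^N\ge L\rho/(10\epsilon)$.*

*These bounds remain true if $F$ is required to be $L$-Lipschitz on all of $\mathbb R^n$.*

*Proof.* (1) The centre of the given ball is the midpoint of two distinct points of $D$, so it is interior to $x_0+R\mathbb B$. It therefore lies on the boundary of $C$. A supporting hyperplane of $C$ at this centre contains the whole ball.

Choose orthonormal coordinates $x=(u,\lambda,w)$ in which the ball is $\{(u,0,0):\|u\|\le r_0\}$ and $\lambda\ge0$ on $C$. Put $\delta=50\epsilon/(Lr_0)$ and

$$F_V(u,\lambda,w)=\frac{Lr_0}{22}\Big(G_V\Big(\frac u{r_0},\frac\lambda{r_0}\Big),\ 0\Big).\tag{8}$$

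By Lemma 7, each $F_{\{v\}}$ is admissible and globally $L$-Lipschitz. It agrees with $F_\emptyset$ outside the cylinder

$$U_v=\{x:\|u/r_0-v\|<3\sqrt\delta\}.$$

Also, $\|F_\emptyset\|\ge Lr_0\delta/44>\epsilon$ everywhere.

Take a maximal $6\sqrt\delta$-separated subset of the unit ball of $\mathbb R^{m-1}$. By comparison of volumes, it has $M\ge(36\delta)^{-(m-1)/2}$ points. Lift these to the upper unit hemisphere of $\mathbb R^m$. Distances do not decrease, so the resulting $M$ cylinders $U_v$ are disjoint.

Fix the random choices of the method and answer its requests with $F_\emptyset$, allowing at most $N$ evaluations. The evaluation points and the output meet at most $N+1$ cylinders. For every other $v$, the run on $F_{\{v\}}$ is the same, and its output has residual greater than $\epsilon$. Averaging over $v$ and the random choices gives $(N+1)/M\ge\frac12$.

(2) Use (8) with $u=(x_1,\dots,x_{n-1})$, $\lambda=x_n$ and $r_0=R$. Then $F_{\{v\}}$ is admissible for every nonnegative unit vector $v$. A maximal $6\sqrt\delta$-separated subset of the nonnegative part of the unit ball of $\mathbb R^{n-2}$ has at least $(144\delta)^{-(n-2)/2}$ points. Conclude as in (1).

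(3) This is the usual bisection bound. Put the origin at the centre of the ball. Let $F_t(x)$ be $e_1$ times the truncation of $L(x_1-t)$ to $[-2\epsilon,2\epsilon]$. Let $t$ range over $M\ge L\rho/(5\epsilon)$ points of $[-\rho,\rho]$ with spacing $5\epsilon/L$. These mappings are admissible. Each evaluation has at most three possible answers, and no point is an $\epsilon$-solution for two values of $t$. Hence $3^N/M\ge\frac12$. □

**Theorem 3.** *Let $C$ be closed and convex with nonempty interior, and fix $x_0\in C$ and $L,R>0$. If $C$ is semialgebraic or $m(D)=n-1$, then (5) holds as $\epsilon\to0$. The same orders hold for randomized methods.*

*Proof.* Lemma 4 and Theorem 1 give the upper bounds, since a $0$-flat set is also $1$-flat. A face of dimension $m(D)\ge2$ contains a ball of that dimension, so parts (1) and (3) of Theorem 2 give the lower bounds. □

## 4. Consequences and discussion

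Table 1 lists some cases of Theorem 3. The nonnegative orthant, which is the constraint set in all six test examples of [1], has the largest exponent possible for a set with interior. By Theorem 2(2), the accuracy $\epsilon=10^{-5}LR$ already costs at least $\frac12\,3^{n-2}-1$ evaluations there in the worst case. No change of direction, restart rule or line search can therefore recover a dimension-independent bound under (2).

Table 1: Order of $N(\epsilon)$ in fixed dimension, with $x_0=0\in C$.

| Constraint set $C$ | $m(D)$ | Order of $N(\epsilon)$ |
|---|---|---|
| $\mathbb R^n$ or an ellipsoid | $0$ | $\log(1/\epsilon)$ |
| Second-order cone, $n\ge3$ | $1$ | $\log(1/\epsilon)$ |
| Positive semidefinite $k\times k$ matrices, $k\ge3$ | $k(k-1)/2$ | $\epsilon^{-(k+1)(k-2)/4}$ |
| $\mathbb R^n_+$ or $[0,1]^n$, $n\ge3$ | $n-1$ | $\epsilon^{-(n-2)/2}$ |

### 4.1. Monotonicity near the constraint set

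The powers of $1/\epsilon$ disappear if (2) extends slightly beyond $C$.

**Proposition 1.** *Suppose that $F$ has a zero in $D$ and satisfies (2) on $C+\mu\mathbb B$ for a known $\mu>0$. Put $s=\min\{\mu,R,\epsilon/(2L)\}$. Then an $\epsilon$-solution can be found with*

$$O\Big(n\log\Big(2+\frac{LR^2}{s\epsilon}\Big)\Big)$$

*evaluations, where the implied constant is absolute.*

*Proof.* After rescaling, Lemmas 2 and 3 apply to $D'=D+s\mathbb B$ in place of $D$. Within the stated cost they give $x\in D'$ whose gap over $D'$ is at most $s\epsilon/2$. Since $\bar x+s\mathbb B\subset D'$ and $F(x)^T(x-\bar x)\ge0$, this gap is at least $s\|F(x)\|$. Hence $\|F(P_D(x))\|\le\epsilon/2+Ls\le\epsilon$. □

### 4.2. Fejér monotone methods

The analysis in [1] rests on the Fejér property

$$\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|\quad\text{for all }k\text{ and all solutions }\bar x\text{ of (1)}.\tag{9}$$

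**Theorem 4.** *For a closed convex set $C$ with nonempty interior, the following are equivalent.*

*(a) For every solvable problem (1) satisfying (2) and every $x_0\in C$, some sequence starting at $x_0$ satisfies (9) and converges to a solution.*

*(b) The boundary of $C$ contains no segment of positive length.*

*Proof.* Assume (b). Under (2), the extragradient method with step $1/(2L)$ never increases the distance to any solution of (4), and it converges to a solution $x^*$ of (4) [6], [10, Section 12.1]. Every solution $\bar x$ of (1) solves (4), so (9) holds.

Monotonicity and (4) give $F(x^*)^T(\bar x-x^*)=0$. If $F(x^*)\ne0$, then $x^*\ne\bar x$, and the segment between them lies in a supporting hyperplane of $C$. This contradicts (b).

Conversely, suppose that the boundary contains a segment of length $2r_0>0$. Choose coordinates at its midpoint as in Theorem 2, and use (8) with $m=1$, $\delta=1/36$ and $V=\{1,-1\}$. By Lemma 7, both endpoints solve (1) and the midpoint does not. A sequence that starts at the midpoint and satisfies (9) for both endpoints is constant. Thus (a) fails. □

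### 4.3. Quadratic equations on a cube

The difficulty persists when $F$ is given by a formula. We use the familiar concave penalty for binary variables [21].

**Theorem 5.** *Consider quadratic mappings, with integer coefficients of absolute value at most $3$, that are monotone on $C=[0,1]^n$ and have a zero there. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a $1/(4\sqrt n)$-solution for all of them.*

*Proof.* Let $E$ be a zero–one matrix with $n-1\ge1$ columns and three ones in each column. Deciding whether $Eu=\mathbf 1$ has a binary solution is the NP-complete problem of exact cover by 3-sets [22]. Put

$$F(u,\lambda)=\Big(E^T(Eu-\mathbf 1)+\lambda(2u-\mathbf 1),\ \ \sum_iu_i(1-u_i)\Big).$$

The symmetric part of the Jacobian is $\operatorname{diag}(E^TE+2\lambda I,0)$, so $F$ is monotone on $C$.

If $\bar u$ is a binary solution, then $\bar x=(\bar u,0)$ is a zero of $F$. For $x=(u,\lambda)\in C$, direct expansion gives

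$$F(x)^T(x-\bar x)=\|Eu-\mathbf 1\|^2+\lambda\|u-\bar u\|^2.$$

If $\|F(x)\|\le1/(4\sqrt n)$, it follows that $\|Eu-\mathbf 1\|\le\frac12$. A binary vector $\hat u$ nearest to $u$ satisfies

$$\|u-\hat u\|_1\le2\sum_iu_i(1-u_i)\le\frac1{2\sqrt n}<\frac12.$$

Hence $\|E\hat u-\mathbf 1\|_\infty<1$, and so $E\hat u=\mathbf 1$. We could therefore decide exact cover by running the supposed algorithm up to its time bound, rounding its output and checking the result. □

## 5. Conclusion

When monotonicity is assumed only on the constraint set, solving the equation can be much harder than solving the associated variational inequality. For semialgebraic constraint sets with interior, the order of the cost is determined by the largest dimension of a proper face of $D$, and the upper and lower bounds agree up to constants. The convergence theorem for MDYA therefore needs a hypothesis outside $C$, and on the orthant no replacement method has a dimension-independent bound under (2) alone.

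Algorithm 1 serves to establish optimality. It relies on exact values and expensive geometric computations, and is not proposed for practical use. The exact order for non-semialgebraic sets with $m(D)<n-1$ and $n\ge3$ is not determined here.
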